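# A note on the gradient threshold of Douglas–Rachford in real Fourier phase retrieval

Claude

*Autonomous unpublished manuscript*

***Abstract*—For real phase retrieval, Levin and Bendory wrote the relaxed Douglas–Rachford iteration as gradient descent and showed that a sufficiently small gradient certifies a solution. We determine how small it must be, in the worst case, for signals with a real Fourier transform. Suppose that the support is symmetric and convex and fills a fraction ρ of the grid, that the autocorrelation is not aliased, and that the Fourier magnitudes lie between d and D. For large D/d, and on all sufficiently large grids, the best threshold is $d\,(d/D)^{\rho/(1-\rho)}$ up to powers of $\log(D/d)$. For twofold oversampling along each axis, this reads $d^2/D$, $d^{4/3}/D^{1/3}$ and $d^{8/7}/D^{1/7}$ in one, two and three dimensions. Thus the threshold does not deteriorate with the size of the signal. However, in contrast to the Gaussian case, no fixed amount of oversampling makes it proportional to d.**

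***Index Terms*—phase retrieval, sign retrieval, Douglas–Rachford, stability, linear prediction**

## I. Introduction

In phase retrieval, one observes the magnitudes of a Fourier transform and seeks the signal that produced them. Practical solvers are mostly relatives of the Douglas–Rachford algorithm, such as relaxed-reflect-reflect (RRR) [5], [6]. Their iterates may wander for a long time, and one stops them when the update becomes small.

Levin and Bendory [13] justified this stopping rule for real measurements. They identified the RRR update with the gradient of a function $f$, and proved that for some $\epsilon>0$, every point with $\|\nabla f\|_2<\epsilon$ has the signs of a solution. Their $\epsilon$ is the smallest nonzero number in a list indexed by all $2^m$ sign patterns, where $m$ is the number of measurements. The argument gives no estimate of its size.

In this note, we find the best threshold that can be stated in terms of the smallest magnitude $d$ and the largest magnitude $D$. Reversing a single sign shows that it cannot exceed $2d$. For Gaussian matrices with a fixed oversampling ratio above two, the order $d$ is attained with high probability. We treat the oversampled Fourier transform of Hermitian-symmetric signals, for which the measurements are real and the gradient formulation applies.

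Assume that the support is symmetric and convex with volume fraction $\rho$, and that the autocorrelation is not aliased. For large $D/d$ and sufficiently large grids, we prove that the answer is

$$
d\left(\frac dD\right)^{\rho/(1-\rho)}
$$

up to powers of $\log(D/d)$. The result consists of a guarantee for every signal with magnitudes in $[d,D]$ and a matching example. In the example, RRR started near a certain wrong sign pattern keeps that pattern for a number of iterations polynomial in $D/d$, however the step sizes in $[0,2]$ are chosen.

The exponent is that of the Szegő and Helson–Lowdenslager formulas for predicting a sequence from a half-space [8], [10]. The difficulty is that a set of wrong signs need not resemble a half-space. For the guarantee, we first show that a small gradient bounds the perimeter of this set. For the example, we construct a finite set such that every lattice point has a local half-space on its own side of the set.

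## II. Problem Statement and Previous Results

Fix a dimension $k\ge1$ and a nonempty open convex set $\Omega=-\Omega$ whose closure lies in $(-\frac12,\frac12)^k$. We also view $\Omega$ as a subset of $\mathbb T^k=\mathbb R^k/\mathbb Z^k$, and write

$$
\rho=|\Omega|,\qquad \theta=\frac{\rho}{1-\rho}.
$$

The signal $x$ is supported on the $n$ points of $N\Omega\cap\mathbb Z^k$ and satisfies $x(-\xi)=\overline{x(\xi)}$. Its discrete Fourier transform is a real function on $\mathbb Z_N^k$. This defines a real $m\times n$ sensing matrix $A$ with $m=N^k$, and $n/m\to\rho$ as $N\to\infty$. Explicitly,

$$
\operatorname{col}(A)=\{y:\mathbb Z_N^k\to\mathbb R\ :\ \hat y(\omega)=0\text{ for }\omega\notin\Omega\},
\qquad \hat y(\omega)=\sum_j y(j)e^{-2\pi i j\cdot\omega},
$$

where $\omega$ ranges over $N^{-1}\mathbb Z^k/\mathbb Z^k$. We say that $\Omega$ is *alias-free* if

$$
4\Omega\cap\mathbb Z^k=\{0\}. \tag{1}
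$$

Equivalently, the normalized support $2\Omega$ of the autocorrelation injects into $\mathbb T^k$. This implies $\rho\le2^{-k}$ and $\theta\le1$. The standard example is twofold oversampling along each axis, $\Omega=(-\frac14,\frac14)^k$.

We observe $b=|y|$ for some $y\in\operatorname{col}(A)$ without zero entries. Let $\mathcal M=\{p\in\mathbb R^m:|p|=b\}$, let $P_A$ be the orthogonal projector onto $\operatorname{col}(A)$, and let $P_A^c=I-P_A$. For $z$ without zero entries, put $P_{\mathcal M}(z)=b\odot\operatorname{sign}(z)$. As shown in [13], RRR with step size $\eta$ is the map $z\mapsto z-\eta\nabla f(z)$, where

$$
f(z)=\|z-P_AP_{\mathcal M}(z)\|_2^2-\tfrac12\left(\|z-P_Az\|_2^2+\|z-P_{\mathcal M}(z)\|_2^2\right).
$$

Douglas–Rachford is the case $\eta=1$. With $p=P_{\mathcal M}(z)$, the gradient is

$$
\nabla f(z)=P_A(z-p)+P_A^c\,p. \tag{2}
$$

The two terms are orthogonal, and the first vanishes at $z=p$. Hence the largest $\epsilon$ for which $\|\nabla f(z)\|_2<\epsilon$ implies $P_{\mathcal M}(z)\in\operatorname{col}(A)$ is

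$$
\epsilon^*(b)=\min\{\|P_A^c\,p\|_2:\ p\in\mathcal M\setminus\operatorname{col}(A)\}. \tag{3}
$$

The closest earlier results are the following.

- **Positivity and uniqueness.** Lemma 6 of [13] (Proposition 8 in the arXiv version) rests on the fact that $\epsilon^*(b)>0$. Uniqueness of sign retrieval at twice the Nyquist rate is due to Thakur [14], and the discrete problem is studied in [12].

- **Gaussian matrices.** For fixed $m/n>2$, these have the strong complement property with high probability [1]. It follows that $\epsilon^*(b)\ge c\min_j b(j)$ for all signals at once, with $c$ depending only on $m/n$; see Section IV-A.

- **Instability.** Uniform stability constants for band-limited sign retrieval can grow exponentially with the dimension [3]. Multidimensional Fourier phase retrieval can also be severely ill-conditioned [2].

- **Connectivity.** Stability at a given signal has been related to Cheeger constants for the Gabor transform [9], for locally stable measurement schemes [4], and in reproducing kernel Hilbert spaces [7]. In particular, [4] treats signals whose local energy is bounded above and below, under locally supported measurements. Lemma 2 below is in the same spirit, but it assumes no local stability.

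- **Prediction.** The filters in Lemma 3 are truncated versions of the classical spectral factors of [8], [10]. Sharp rates for one-sided recovery of band-limited functions from finitely many samples appear in [11].

To our knowledge, the order of (3) for Fourier measurements has not been determined before, even in one dimension.

## III. Analysis

Throughout, $c$ and $C$ are positive constants that depend only on $\Omega$ and may change between occurrences. We write $X\lesssim Y$ for $X\le Y\log^C\kappa$, and $X\approx Y$ if also $Y\lesssim X$. The proofs are collected in Section IV.

**Definition 1.** A vector $y\in\operatorname{col}(A)$ is *$\kappa$-admissible* if $1\le|y(j)|\le\kappa$ for all $j$. The *gradient threshold* is

$$
\Gamma_N(\kappa)=\inf\{\epsilon^*(|y|):\ y\text{ is }\kappa\text{-admissible}\}.
$$

By scaling, $d\,\Gamma_N(D/d)$ is the largest threshold that is valid for all data with $d\le b\le D$. Our main result determines it up to logarithmic factors:

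**Theorem 1.** *Let $\Omega$ be alias-free and $\kappa\ge C$.*

1. *For every $N\ge2$, we have $\Gamma_N(\kappa)\gtrsim\min\{\kappa^{-\theta},\ \sqrt N/\kappa\}$.*
2. *For every $N\ge\log^C\kappa$, we have $\Gamma_N(\kappa)\lesssim\kappa^{-\theta}$.*

*In particular, if $N\ge\max\{\kappa^{2-2\theta},\log^C\kappa\}$, then*

$$
\Gamma_N(\kappa)\approx\kappa^{-\rho/(1-\rho)}.
$$

*Proof.* See Sections IV-G and IV-H. □

The exponent depends on the support only through its volume. For twofold oversampling we can also treat smaller grids. The answer shows that for $k\ge2$, a lower bound on $N$ polynomial in $\kappa$ is necessary for the last statement of Theorem 1:

**Theorem 2.** *Let $\Omega=(-\frac14,\frac14)^k$, $\kappa\ge C$ and $N\ge\log^C\kappa$. Then*

$$
\Gamma_N(\kappa)\approx\min\left\{\kappa^{-1/(2^k-1)},\ N^{(k-1)/2}\kappa^{-1}\right\}.
$$

*Proof.* See Section IV-I. □

Condition (1) cannot be dropped, even for nearly constant magnitudes:

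**Proposition 1.** *If $\Omega$ is not alias-free and $4$ divides $N$, then $\Gamma_N(\kappa)=0$ for every $\kappa>1$.*

*Proof.* See Section IV-J. □

The example behind Theorem 1 also gives a local lower bound on the number of iterations. It allows the step sizes to be chosen adaptively:

**Corollary 1.** *Let $\Omega$ be alias-free, $\kappa\ge C$ and $N\ge\log^C\kappa$. There are a $\kappa$-admissible $y$, determined up to sign by its magnitudes, and a point $p\in\mathcal M\setminus\operatorname{col}(A)$ with the following property. If $\|z^0-p\|_2\le\frac12$ and $z^{t+1}=z^t-\eta_t\nabla f(z^t)$ with any $\eta_t\in[0,2]$, then $P_{\mathcal M}(z^t)=p$ for all $t\le\kappa^\theta/\log^C\kappa$.*

*Proof.* See Section IV-K. □

We now state the lemmas behind these results. The first says that if two band-limited functions are large at neighboring points, then their product cannot be small everywhere:

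**Lemma 1.** *For every $L\ge1$ there is a probability density $K_L$ on $\mathbb R$ with the following property. Let $g,h$ be trigonometric polynomials with frequencies in $N^{-1}\mathbb Z\cap[-\frac12,\frac12]$. If $|g|,|h|\le1$ on $\mathbb R$ and $|h(1)|\ge e^{-L}$, then*

$$
|g(0)h(1)|^2\le CL^{4\pi}\int_{\mathbb R}K_L(t)\,|g(t)h(t)|^2\,dt .
$$

*Proof.* See Section IV-B. □

For $S\subset\mathbb Z_N^k$, let $y^S=y-2y1_S$ be the vector $y$ with its signs reversed on $S$. Call $S$ *nontrivial* if neither $S$ nor $S^c$ is empty. Let $\partial S$ be the set of pairs $(j,u)$, with $u$ a signed coordinate vector, such that $j\in S$ and $j+u\notin S$. The residual controls the size of this boundary:

**Lemma 2.** *Let $\Omega$ be alias-free, $\kappa\ge C$, and let $y$ be $\kappa$-admissible. If $\epsilon=\|P_A^c\,y^S\|_2\le1$, then $|\partial S|\lesssim\kappa^2\epsilon^2$. In particular, $y^S\notin\operatorname{col}(A)$ for every nontrivial $S$.*

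*Proof.* See Section IV-C. □

Call $\lambda\in\mathbb R^k$ *generic* if $\lambda\cdot v\ne0$ for all nonzero $v\in\mathbb Z^k$. Generic vectors are dense. Let $B_L=[-1/L,1/L]^k$, and define the local half-space

$$
H_{\lambda,R}=\{v\in\mathbb Z^k:\ \|v\|_\infty\le R,\ \lambda\cdot v\ge0\}.
$$

**Lemma 3.** *For $L\ge C$ there is a positive integer $R=R(L)\le CL^{2k+3}$ with the following property. For every generic $\lambda$ there are real sequences $\alpha,\gamma$ supported in $H_{\lambda,R}$, with $\alpha(0)=\gamma(0)=1$, such that*

$$
|\hat\alpha|\le Ce^{\rho L}\ \text{ on }\mathbb T^k,\qquad |\hat\alpha|\le Ce^{-(1-\rho)L}\ \text{ on }\Omega+B_L, \tag{4}
$$

$$
|\hat\gamma|\le Ce^{(1-\rho)L}\ \text{ on }\mathbb T^k,\qquad |\hat\gamma|\le Ce^{-\rho L}\ \text{ on }\mathbb T^k\setminus\Omega. \tag{5}
$$

*Proof.* See Section IV-D. □

A *slice* in direction $l$ is a set $\{j\in\mathbb Z_N^k:j_l=a\}$. A *slab of width $R$* is a union of $R$ consecutive slices. The filter $\alpha$ gives the sharp exponent whenever the wrong signs can be enclosed by slabs:

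**Lemma 4.** *Let $\kappa\ge C$, define $L$ by $e^{(1-\rho)L}=\kappa\log^k\kappa$, and let $R=R(L)$ and $N>2R$. Let $y$ be $\kappa$-admissible and $S$ nontrivial. If each of the $k$ directions has a slab of width $R$ on which $1_S$ is constant, then $\|P_A^c\,y^S\|_2\gtrsim\kappa^{-\theta}$.*

*Proof.* See Section IV-E. □

The last lemma provides the set of wrong signs in our example:

**Lemma 5.** *For every integer $R\ge1$ there is a nonempty set $S\subset\mathbb Z^k\cap[-R_1,R_1]^k$, where $R_1=R(2R+1)^k$, with the following property. For every $j\in\mathbb Z^k$ there is a generic $\lambda$ such that $1_S$ is constant on $j+H_{\lambda,R}$.*

*Proof.* See Section IV-F. □

These results concern the worst case and real measurements. We do not determine the powers of $\log\kappa$, and Corollary 1 makes no claim about random initialization.

## IV. Proofs

### A. Preliminaries

A finitely supported sequence $a$ on $\mathbb Z^k$ defines a vector on $\mathbb Z_N^k$ by periodization. The transform of that vector is the restriction of $\hat a$ to the grid frequencies, so Parseval's identity gives

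$$
\|a\|_2\le\sup_{\mathbb T^k}|\hat a|,\qquad \|P_A^c\,a\|_2\le\sup_{\mathbb T^k\setminus\Omega}|\hat a|. \tag{6}
$$

Let $y$ be $\kappa$-admissible, let $r=P_A^c\,y^S$, and suppose that $\epsilon=\|r\|_2\le1$. We use the sum and difference decomposition that is standard in real phase retrieval:

$$
g=\tfrac12(y-P_Ay^S)=y1_S+\tfrac r2,\qquad h=\tfrac12(y+P_Ay^S)=y1_{S^c}-\tfrac r2. \tag{7}
$$

Both vectors lie in $\operatorname{col}(A)$, and their entrywise product is $gh=y^Sr/2-r^2/4$. Hence

$$
\|g\|_\infty,\|h\|_\infty\le2\kappa,\qquad |g|\ge\tfrac12\text{ on }S,\qquad |h|\ge\tfrac12\text{ on }S^c,\qquad \|gh\|_2\le\kappa\epsilon. \tag{8}
$$

The decomposition applies to any real matrix, and it explains the Gaussian bound quoted in Section II. There, by [1], restriction to one of $S$ and $S^c$ retains at least a fixed fraction $c_0$ of the norm of every vector in $\operatorname{col}(A)$. For nontrivial $S$ we have $\|g\|_2,\|h\|_2\ge\frac12$, while $\|g1_{S^c}\|_2,\|h1_S\|_2\le\epsilon/2$. Thus $\epsilon\ge c_0$.

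### B. Proof of Lemma 1

We may assume that $g(0)\ne0$. The function $|g(t)|$ is the modulus of a polynomial of degree at most $N$ in $e^{2\pi it/N}$. Reflecting the roots that lie inside the unit disk, we can write

$$
|g(t)|=a_0\prod_{l=1}^N|1-a_le^{2\pi it/N}|,\qquad a_0>0,\quad |a_l|\le1\ \text{ for }l\ge1.
$$

The Poisson integral of $\log|g|$ in the upper half-plane is therefore

$$
U(t+is)=\log a_0+\sum_{l=1}^N\log|1-w_l|,\qquad w_l=a_le^{2\pi i(t+is)/N}.
$$

We have $U\le0$ because $|g|\le1$. Since $\operatorname{Re}\frac{w}{1-w}\ge-\frac12$ for $|w|<1$,

$$
\partial_sU=\frac{2\pi}N\sum_{l=1}^N\operatorname{Re}\frac{w_l}{1-w_l}\ge-\pi .
$$

Consequently,

$$
\log|g(0)|\le U(is)+\pi s\qquad\text{for all }s>0. \tag{9}
$$

Let $W$ be the Poisson integral of $\log|h|$, and put $\widetilde W(t+is)=W(t+is)+\pi s$. By the same argument, $-W$ and $\partial_s\widetilde W$ are nonnegative harmonic functions.

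A nonnegative harmonic function $\Phi$ on the half-plane satisfies Harnack's inequality $|\nabla\Phi(t+is)|\le\Phi(t+is)/s$. Its values at $is$ and $1+is$ thus differ by a factor of at most $e^{1/s}$. Applying this to $\partial_s\widetilde W$, using $e^{-1/s}\ge1-1/s$, and integrating by parts, we get

$$
\begin{aligned}
\widetilde W(1+iL)-\log|h(1)|
&\ge\int_1^L\partial_s\widetilde W(1+is)\,ds\\
&\ge\int_1^L\Big(1-\frac1s\Big)\partial_s\widetilde W(is)\,ds\\
&=\widetilde W(iL)-\int\widetilde W(is)\,d\nu(s).
\end{aligned} \tag{10}
$$

Here $\nu=s^{-2}1_{[1,L]}\,ds+L^{-1}\delta_L$ is a probability measure with $\int s\,d\nu=1+\log L$.

Next, $-W(1+iL)\le\pi L-\log|h(1)|\le(\pi+1)L$. Harnack's inequality for $-W$ gives

$$
W(1+iL)-W(iL)\le(e^{1/L}-1)(\pi+1)L\le2(\pi+1). \tag{11}
$$

Average (9) against $\nu$ and combine it with (10) and (11):

$$
\log|g(0)h(1)|\le\int(U+W)(is)\,d\nu(s)+2\pi\log L+C.
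$$

The integral equals $\int K_L(t)\log|g(t)h(t)|\,dt$, where

$$
K_L(t)=\int\frac{s}{\pi(s^2+t^2)}\,d\nu(s)
$$

is a probability density. Multiplying by two, exponentiating and applying Jensen's inequality proves the lemma.

### C. Proof of Lemma 2

Extend $g$ and $h$ from (7) to trigonometric polynomials on $\mathbb R^k$ with frequencies in $\Omega\cap N^{-1}\mathbb Z^k$. Fix a Schwartz function $\varphi$ whose Fourier transform equals $1$ on $\Omega$ and is supported in $(-\frac12,\frac12)^k$. Poisson summation gives $g(t)=\sum_{j\in\mathbb Z^k}g(j)\varphi(t-j)$, and likewise for $h$. By (8), there is a constant $C_0$ such that $|g|,|h|\le C_0\kappa$ on $\mathbb R^k$.

Let $(j,u)\in\partial S$, so that $|g(j)|\ge\frac12$ and $|h(j+u)|\ge\frac12$. Apply Lemma 1 with $L=\log(2C_0\kappa)$ to the functions $t\mapsto g(j+tu)/(C_0\kappa)$ and $t\mapsto h(j+tu)/(C_0\kappa)$. This yields

$$
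\tfrac1{16}\le CL^{4\pi}\int K_L(t)\,|(gh)(j+tu)|^2\,dt. \tag{12}
$$

The frequencies of $gh$ lie in $2\Omega\cap N^{-1}\mathbb Z^k$, and by (1) they are distinct modulo $\mathbb Z^k$. Translation only changes the phases of the corresponding coefficients. Thus Parseval's identity on $\mathbb Z_N^k$ gives, for every real $t$,

$$
\sum_{j\in\mathbb Z_N^k}|(gh)(j+tu)|^2=\sum_{j\in\mathbb Z_N^k}|(gh)(j)|^2\le\kappa^2\epsilon^2 .
$$

There are $2k$ choices of $u$, so summing (12) over $\partial S$ gives $|\partial S|\le CL^{4\pi}\kappa^2\epsilon^2$. The last claim follows because a nontrivial set has a nonempty boundary.

### D. Proof of Lemma 3

Let $E=-E$ be an open or closed subset of $\mathbb T^k$, and let $\mu=|E+B_L|$. We construct a real sequence $a$ supported in $H_{\lambda,R}$, with $a(0)=1$, such that

$$
|\hat a|\le Ce^{\mu L}\ \text{ on }\mathbb T^k,\qquad|\hat a|\le Ce^{-(1-\mu)L}\ \text{ on }E. \tag{13}
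$$

Let $F$ be the product of $k$ Fejér kernels of degree $q=\lceil L^2\rceil$. Each factor is at most $1/(4q\omega^2)$ on $[-\frac12,\frac12]$, so $F$ has mass at most $k/L$ outside $B_L$. The function

$$
\psi=L\,(\mu-F*1_{E+B_L})
$$

is a real even trigonometric polynomial with mean zero. It satisfies $|\psi|\le L$ and $\psi\le\mu L$ everywhere, and $\psi\le-(1-\mu)L+k$ on $E$.

Write $\psi(\omega)=\sum_{\|v\|_\infty\le q}\psi_ve^{-2\pi iv\cdot\omega}$. The coefficients are real, with $\psi_v=\psi_{-v}$, $\psi_0=0$ and $|\psi_v|\le L$. Put

$$
\Psi(\omega)=2\sum_{\lambda\cdot v>0}\psi_ve^{-2\pi iv\cdot\omega}.
$$

Since $\lambda$ is generic, $\operatorname{Re}\Psi=\psi$. Also $|\Psi|\le T:=L(2q+1)^k$. Define $a$ by

$$
\hat a=\sum_{l=0}^J\frac{\Psi^l}{l!},\qquad J=\lceil2eT\rceil,\qquad R=Jq\le CL^{2k+3}.
$$

For $1\le l\le J$, the coefficients of $\Psi^l$ are real and supported in $H_{\lambda,R}\setminus\{0\}$. Hence $a$ has the required support and $a(0)=1$. For $l>J$ we have $T^l/l!\le(eT/l)^l\le2^{-l}$. Therefore

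$$
|\hat a|\le|e^\Psi|+2^{-J}\le e^\psi+e^{-L},
$$

which proves (13).

It remains to choose $E$. Since $\Omega$ is a convex neighborhood of the origin,

$$
\Omega+2B_L\subset(1+C/L)\Omega,\qquad(1-C/L)\Omega+B_L\subset\Omega .
$$

For $E=\Omega+B_L$, the first inclusion gives $\mu\le\rho+C/L$, and (13) implies (4). For $E=\mathbb T^k\setminus\Omega$, the second gives $\mu\le1-\rho+C/L$, and (13) implies (5).

### E. Proof of Lemma 4

We may assume that $\epsilon=\|P_A^c\,y^S\|_2\le1$. Slabs in different directions intersect, so $1_S$ takes the same value on all $k$ slabs. Since $y^{S^c}=-y^S$, we may assume that this value is $0$. After a translation, $S\subset\{0,\dots,N-R-1\}^k$.

Fix a generic $\lambda$, and let $j_0$ maximize $\lambda\cdot j$ over $S$. For nonzero $v\in H_{\lambda,R}$, there are two cases:

- The point $j_0+v$ lies in the box $\{0,\dots,N-R-1\}^k$. It is then outside $S$ by the choice of $j_0$.
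- Some coordinate of $j_0+v$ lies in $[-R,-1]\cup[N-R,N-1]$. Modulo $N$, the point then lies in one of the slabs.

In both cases $j_0+v\notin S$, and (7) gives $g(j_0+v)=r(j_0+v)/2$.

We now localize $g$. Let $\Lambda=B_L\cap N^{-1}\mathbb Z^k$, so that $|\Lambda|\ge(N/L)^k$, and set

$$
w(v)=\frac1{|\Lambda|}\sum_{\omega\in\Lambda}e^{2\pi iv\cdot\omega},\qquad \tilde g(v)=w(v)\,g(j_0+v).
$$

Then $w(0)=1$, $|w|\le1$ and $\|w\|_2^2=m/|\Lambda|\le L^k$. The spectrum of $\tilde g$ lies in $\Omega+B_L$, and $\|\tilde g\|_2\le2\kappa L^{k/2}$.

Since $N>2R$, the support of $\alpha$ embeds in $\mathbb Z_N^k$. Parseval's identity and (4) give

$$
|\langle\alpha,\tilde g\rangle|\le Ce^{-(1-\rho)L}\kappa L^{k/2}=\frac{CL^{k/2}}{\log^k\kappa}\le\frac14
$$

for large $\kappa$. Separating the term $v=0$ and using (4) and (6), we also have

$$
|\langle\alpha,\tilde g\rangle|\ge|g(j_0)|-\tfrac12\|\alpha\|_2\|r\|_2\ge\tfrac12-Ce^{\rho L}\epsilon .
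$$

Thus $\epsilon\ge ce^{-\rho L}=c(\kappa\log^k\kappa)^{-\theta}$.

### F. Proof of Lemma 5

Let $Q=\{v\in\mathbb Z^k:0<\|v\|_\infty\le R\}$. We take $S=Z\cap\mathbb Z^k$, where $Z$ is the zonotope

$$
Z=\Big\{\sum_{v\in Q}t_vv:\ t\in[-1,1]^Q\Big\}.
$$

Then $0\in S\subset[-R_1,R_1]^k$.

Suppose that $j\notin Z$. By strict separation, $\lambda\cdot j>\max_{x\in Z}\lambda\cdot x$ for a nonempty open set of vectors $\lambda$. For a generic one among them, $j+H_{\lambda,R}$ is disjoint from $S$.

Suppose that $j\in Z$. Choose the representation $j=\sum t_vv$ with $t\in[-1,1]^Q$ of least Euclidean norm, and let

$$
X=\{v\in Q:\ j+v\notin Z\}.
$$

Every $v\in X$ has $t_v>0$, since otherwise we could increase $t_v$ by one.

We claim that $0$ is not in the convex hull of $X$. Otherwise, write $0=\sum_{v\in X}\beta_vv$ as a convex combination, and extend $\beta$ by zero to $Q$. For small $\delta>0$, the vector $t-\delta\beta$ lies in $[-1,1]^Q$ and represents $j$. Its norm is smaller than that of $t$ because $\langle t,\beta\rangle>0$, a contradiction.

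Hence some generic $\lambda$ satisfies $\lambda\cdot v<0$ for all $v\in X$. For this $\lambda$, we have $j+H_{\lambda,R}\subset S$.

### G. Proof of Theorem 1, part 1

Let $y$ be $\kappa$-admissible. Every point of $\mathcal M\setminus\operatorname{col}(A)$ is of the form $y^S$ with $S$ nontrivial, so that $|\partial S|\ge1$. We may assume that $\epsilon=\|P_A^c\,y^S\|_2\le1$. Take $R$ as in Lemma 4, and note that $R\lesssim1$.

If $N<3R|\partial S|$, then Lemma 2 gives $\epsilon\gtrsim\sqrt N/\kappa$.

If $N\ge3R|\partial S|$, then $N>2R$, and each direction has at least $3|\partial S|$ disjoint slabs of width $R$. A slab is connected in the grid. If $1_S$ is not constant on it, the slab therefore contains the point $j$ of some pair $(j,u)\in\partial S$. This happens for at most $|\partial S|$ of the disjoint slabs. So Lemma 4 applies, and $\epsilon\gtrsim\kappa^{-\theta}$.

### H. Proof of Theorem 1, part 2

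Let $L$ be large; we choose it in terms of $\kappa$ at the end. Let $R=R(L)$, and take $S$ and $R_1$ from Lemma 5. All cubes below are sets of lattice points.

*Step 1: building blocks.* For $j\in\mathbb Z^k$, take $\lambda$ from Lemma 5 and the corresponding $\gamma$ from Lemma 3, and let $\gamma_j=\gamma(\cdot-j)$. Then $\gamma_j(j)=1$. The support of $\gamma_j$ lies in $S$ if $j\in S$, and in $S^c$ otherwise.

We also need a background that vanishes on $S$. Let $\sigma$ be the probability distribution on $\{-1,0,1\}^k$ with $\hat\sigma(\omega)=\prod_l\cos^2(\pi\omega_l)$. Outside $\Omega$ we have $0\le\hat\sigma\le e^{-c_1}$ for a constant $c_1>0$. Put $J=\lceil L/c_1\rceil$ and

$$
\chi=1_{[-R_1-J,\,R_1+J]^k}*\sigma^{*J}.
$$

Let $I$ and $I'$ be the centered cubes of radii $R_1+2J$ and $R_1+2J+R$, and let $M=|I'|\le L^C$. Then $0\le\chi\le1$, $\chi=1$ on $S$, and $\chi=0$ outside $I$. Moreover, $|\hat\chi|\le Me^{-L}$ outside $\Omega$.

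Assume that $N$ exceeds the side length of $I'$, and view all these objects on $\mathbb Z_N^k$.

*Step 2: making every entry large.* Let $\xi_*$ and $(\xi_j)_{j\in I}$ be independent and uniform on $[-1,1]$, and set

$$
\tilde y=\xi_*(1-\chi)+\sum_{j\in I}\xi_j\gamma_j .
$$

Each entry $\tilde y(j)$ is a linear form in these variables with some coefficient equal to $1$. This is the coefficient of $\xi_j$ if $j\in I$, and that of $\xi_*$ otherwise. Hence $\mathbb P(|\tilde y(j)|<\delta)\le\delta$ for every $\delta>0$.

All entries outside $I'$ equal $\xi_*$, so there are at most $M+1$ distinct forms. Take $\delta=1/(M+2)$. By a union bound, we can fix the coefficients so that $|\tilde y|\ge\delta$ everywhere.

*Step 3: projecting.* The support properties give $\tilde y1_S=\sum_{j\in S}\xi_j\gamma_j$. Constant vectors lie in $\operatorname{col}(A)$, so (5) and (6) imply

$$
\|\tilde y\|_\infty\le CMe^{(1-\rho)L},\qquad
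\max\{\|P_A^c\tilde y\|_2,\ \|P_A^c(\tilde y1_S)\|_2\}\le\zeta:=CMe^{-\rho L}.
$$

For large $L$ we have $\zeta\le\delta/2$. The vector $y=(2/\delta)P_A\tilde y$ then satisfies

$$
1\le|y(j)|\le CM^2e^{(1-\rho)L}\qquad\text{for all }j.
$$

Reversing signs on $S$ is an isometry, so

$$
\|P_A^c\,y^S\|_2\le\frac2\delta\left(\|P_A^c\,\tilde y^S\|_2+\|P_A^c\,\tilde y\|_2\right)\le\frac{8\zeta}\delta\le CM^2e^{-\rho L}.
$$

*Step 4: choosing $L$.* Fix $C_1$ such that both factors $CM^2$ are at most $L^{C_1}$ for large $L$. Define $L$ by $L^{C_1}e^{(1-\rho)L}=\kappa$. Then $L\le C\log\kappa$, so the assumption on $N$ holds when $N\ge\log^C\kappa$. The vector $y$ is $\kappa$-admissible, and

$$
\|P_A^c\,y^S\|_2\le L^{C_1}\left(L^{C_1}/\kappa\right)^{\theta}\lesssim\kappa^{-\theta}.
$$

Since $S$ is nontrivial, Lemma 2 shows that $y^S\notin\operatorname{col}(A)$. The claim follows from (3).

### I. Proof of Theorem 2

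Write $\Gamma^{(k)}$ for $\Gamma_N(\kappa)$ in dimension $k$. Here $\theta=1/(2^k-1)$.

For the upper bound, Theorem 1 gives $\Gamma^{(k)}\lesssim\kappa^{-1/(2^k-1)}$. We can also extend the one-dimensional example so that it is constant in the other $k-1$ variables. This preserves admissibility and multiplies the norm of the residual by $N^{(k-1)/2}$. Thus $\Gamma^{(k)}\lesssim N^{(k-1)/2}\kappa^{-1}$.

For the lower bound, we prove by induction on $k$ that for all $N\ge2$,

$$
\Gamma^{(k)}\gtrsim\min_{1\le l\le k}N^{(k-l)/2}\kappa^{-1/(2^l-1)}. \tag{14}
$$

Theorem 1 always gives $\Gamma^{(k)}\gtrsim\kappa^{-1}$. This settles the case $k=1$. It also settles the case $N\le2R$, where $R\lesssim1$ is as in Lemma 4.

Let $k\ge2$ and $N>2R$, and let $y$ be $\kappa$-admissible and $S$ nontrivial. Call a slice *mixed* if it meets both $S$ and $S^c$.

Suppose first that each direction has $R$ consecutive unmixed slices. Slices in different directions intersect, so $1_S$ has the same value on all of them. Lemma 4 then gives the term $l=k$ of (14).

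Otherwise, some direction has at least $\lfloor N/R\rfloor$ mixed slices. The restrictions of $y$ and $P_Ay^S$ to a slice belong to the column space of the $(k-1)$-dimensional problem. On a mixed slice, the restriction of $y^S$ does not belong to that space, by Lemma 2. So the restriction of $y^S-P_Ay^S$ has norm at least $\Gamma^{(k-1)}$. Summing squares over the mixed slices gives

$$
\|P_A^c\,y^S\|_2\ge\sqrt{\lfloor N/R\rfloor}\;\Gamma^{(k-1)}\gtrsim\sqrt N\,\Gamma^{(k-1)},
$$

which completes the induction.

Finally, $1/(2^l-1)=\sum_{a\ge1}2^{-al}$ is convex in $l$. The logarithm of the $l$th term in (14) is therefore concave in $l$, and the minimum occurs at $l=1$ or $l=k$.

### J. Proof of Proposition 1

Take a nonzero $v\in4\Omega\cap\mathbb Z^k$. Its coordinates lie in $\{-1,0,1\}$. Since $4$ divides $N$, the vectors

$$
y_\pm(j)=\cos(\pi j\cdot v/2)\pm\sin(\pi j\cdot v/2)
$$

belong to $\operatorname{col}(A)$. They satisfy $|y_\pm|=1$ and $y_-=sy_+$, where $s(j)=(-1)^{j\cdot v}$. The frequency $v/2$ of $s$ has a coordinate equal to $\pm\frac12$, so $P_As=0$.

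For small $t>0$, the vector $y=(1+t)y_++t$ lies in $\operatorname{col}(A)$ and satisfies $1\le|y|\le1+2t\le\kappa$. The vector $sy=(1+t)y_-+ts$ has the same magnitudes, and $\|P_A^c(sy)\|_2=t\sqrt m>0$. Letting $t\to0$ proves the claim.

### K. Proof of Corollary 1

Take $y$ and $p=y^S$ from Section IV-H, and let $\epsilon=\|P_A^c\,p\|_2\lesssim\kappa^{-\theta}$. By Lemma 2, the only solutions are $\pm y$.

If $\|z^t-p\|_2<1$, then $P_{\mathcal M}(z^t)=p$, because $|p|\ge1$ entrywise. In that case (2) gives

$$
z^{t+1}-p=(I-\eta_tP_A)(z^t-p)-\eta_tP_A^c\,p .
$$

For $\eta_t\in[0,2]$, the operator $I-\eta_tP_A$ has norm at most one. By induction, $\|z^t-p\|_2\le\frac12+2t\epsilon<1$ for all $t<1/(4\epsilon)$, as required.
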